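\documentclass[a4paper]{jpconf}
\usepackage{amsthm,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\begin{document}

\title{A sharp channel threshold for the Gaussian process limit of cubic equivariant convolutional neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Demichev and Kryukov obtained an equivariant Gaussian process (GP) as the many-channel limit, at fixed depth, of an $SE(2)$-steerable network with a cubic Fourier-space nonlinearity and Gaussian weights independent at different radial frequencies. We determine how far this correspondence extends when the depth $L$ grows, with $n$ channels in each hidden layer and a fixed number of input channels. With $M$ radial frequencies, it holds for all normalized linear read-outs if $n\gg 9^L$ and $n$ exceeds an explicit critical value of order $3^L\min(\log M,3^L)^2$ by any fixed factor. It fails if $n=O(9^L)$, or if $n$ is below the critical value by any fixed factor. For a continuum of frequencies the critical value is $0.00877\ldots\cdot27^L$, a scale that no fixed order of the $1/n$ expansion of the variance detects. Below it the network is a different equivariant GP, whose large-depth kernel we compute away from a discrete set of transition points.
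\end{abstract}

\section{Introduction}

Gaussian processes (GP) describe convolutional neural networks (CNN) with random weights when the number of channels tends to infinity, see \cite{novak} and refs.\ therein. To use this description for a given network, one has to know how many channels are enough at a given depth. The usual estimate comes from the expansion in the inverse width, borrowed from quantum field theory \cite{yaida,hanin}: the GP is trusted when the first corrections are small.

Steerable CNNs \cite{weiler} have vector-valued activations and respect rotations as well as translations. Demichev and Kryukov \cite{DK} derived their many-channel limit for the group $SE(2)$ and thereby connected them with equivariant GPs \cite{holderrieth}. Their construction has two distinctive features. The nonlinearity is cubic and acts in Fourier space, and the filter weights are independent at different radial frequencies. Their depth is fixed.

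Quantitative limit theorems are available for fully connected networks of fixed depth \cite{favaro,nica}, and for shallow networks with polynomial activations \cite{eldan}. Large deviations have been studied for Lipschitz activations \cite{macci}. When depth and width grow together, linear and ReLU networks are governed by the accumulated small fluctuations of the layers \cite{haninnica}. We do not know of earlier work that locates a sharp width threshold for the kernel of \cite{DK}, or identifies what replaces this kernel.

In the present work we do both. Let the network have $L$ hidden layers of $n$ channels, a fixed number of input channels, and $M$ independent radial frequencies. Put
\begin{equation}\label{nc}
k=3^{L-1},\qquad B(u)=\frac{u^3}{e^u-1},\qquad
n_c(L,M)=\frac{k^3}{6}\,B\Big(\min\Big\{\frac{\log M}{k},\,u_*\Big\}\Big).
\end{equation}
Here $B$, with $B(0)=0$, is the Planck function. It increases up to $u_*=2.821\ldots$, where it equals $B_*=1.421\ldots$, and then decreases. We obtain the following results as $L\to\infty$.
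\begin{itemize}
\item The GP of \cite{DK} describes all normalized linear read-outs if $n/9^L\to\infty$ and $n\ge(1+\varepsilon)n_c$. It fails, already for an input with one angular mode, if $n=O(9^L)$ or $n\le(1-\varepsilon)n_c$ (Theorem~\ref{thA}).
\item If $M\to\infty$ first, the network is a GP for every $n\geq1$. Its kernel approaches that of \cite{DK} when $n/27^L$ tends to a limit above $B_*/162$. For a smaller limit, outside a discrete set, the variance is doubly exponentially larger and the normalized kernel becomes an explicit squared exponential (Theorem~\ref{thB}).
\item With any other equivariant polynomial nonlinearity of degree $d\ge3$, the many-channel variance is wrong for $n\le c\,d^{dL}$, where $c>0$ does not depend on $L$ (Proposition~\ref{prP}).
\end{itemize}

The scale $9^L$ is the one that perturbation theory suggests. The threshold $n_c$ is caused by one exceptionally large neuron. The competition between one large summand and many small ones is classical for stretched-exponential tails \cite{nagaev,brosset}, and our truncation comes from that theory. The dependence on $\log M$ is analogous to the behaviour of sums of random exponentials \cite{bbm}.

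\section{Finite-channel CNNs with $SE(2)$ symmetry and independent radial weights}

We recall the network of \cite{DK}. Let $(p,\psi)$ be the polar coordinates of the frequency $\vec p$, and let $X(\vec p)\in\C^{n_0}$ be the input. With $\varphi(z)=|z|^2z$, the layers are
\[
Y^0=X,\qquad Z^l_i(\vec p)=\sum_{j=1}^{n_l}\bar\Omega^l_{ij}(p)\,e^{iq_l\psi}\,Y^l_j(\vec p),\qquad Y^{l+1}_i=\varphi(Z^l_i).
\]
The integers $q_l$ are the angular modes of the filters, $n_1=\dots=n_L=n$, and the output is one channel of $Z^L$. The weights are independent circular complex Gaussians with $\E|\Omega^l_{ij}(p)|^2=s/n_l$, where $s=\sigma_w^2/2$. They are also independent for different $p$. To give this a precise meaning we use $M$ rings of radii $p_m=\sqrt{m/M}$, which divide the band $p\le1$ into equal areas.

Each ring carries an independent copy $F_m$ of the following random function on the unit sphere of $\C^{n_0}$:
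\[
y^0(x)=x,\qquad y^l(x)=(6n)^{-1/2}\varphi\big(W^ly^{l-1}(x)\big),\qquad F(x)=w\cdot y^L(x).
\]
The entries of $W^l$ and $w$ are independent standard complex Gaussians, and $\varphi$ acts componentwise. Indeed, $\varphi$ is homogeneous and commutes with phases, so induction on $l$ gives
\begin{equation}\label{factor}
Z^L(p_m,\psi)=\alpha(\vec p)\,F_m\big(\hat X(\vec p)\big),\qquad
\alpha=e^{iq\psi}\sqrt{sK^L},\qquad
K^L=(6s^3)^{(3^L-1)/2}\big(|X|^2/n_0\big)^{3^L},
\end{equation}
where $\hat X=X/|X|$ and $q=q_0+\dots+q_L$. For an input with one angular mode, $K^L$ is the kernel found in \cite{DK}.

Conditionally on the hidden layers, $F$ is Gaussian with covariance $\hat K(x,x')=\langle y^L(x),y^L(x')\rangle$. For fixed $x$, homogeneity and unitary invariance give
\begin{equation}\label{V}
V(x):=\hat K(x,x)=\prod_{l=1}^L S_l^{\,3^{L-l}} .
\end{equation}
The $S_l$ are independent copies of $S=\Sigma/(6n)$, where $\Sigma=\sum_{i=1}^n\xi_i^3$ and the $\xi_i$ are independent standard exponential variables. We have $\E S=1$ and $\operatorname{Var}S=19/n$.

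For two unit inputs of a layer with $\langle x,x'\rangle=c$, write $g=Wx$ and $g'=Wx'$. Let $S,S'$ be the corresponding factors, so that $\xi_i=|g_i|^2$. The correlation after the layer is
\[
\hat c=\frac{\langle\varphi(g),\varphi(g')\rangle}{6n\sqrt{SS'}} .
\]
By Wick's formula,
\[
\E\,\varphi(g_i)\overline{\varphi(g_i')}=6f(c),\qquad f(c)=\tfrac13c\,(2+|c|^2).
\]
The map $f$ preserves the unit disc and is $5/3$-Lipschitz on it. Its $L$-th iterate $f_L$ is the many-channel kernel of $F$ for arbitrary inputs; compare the correlation maps of \cite{poole}. Below, $C$ denotes constants independent of $n$, $L$ and $M$.

\begin{lemma}\label{typ}
For all $n$, $\E|\log S|\le C/\sqrt n$. If $n/9^L\to\infty$, then $\hat K(x,x')-f_L(\langle x,x'\rangle)\to0$ in probability, at a rate independent of $x,x'$.
\end{lemma}

\begin{proof}
On $\{S\ge1/2\}$ we have $|\log S|\le2|S-1|$. The complement has probability at most $76/n$. On it, concavity gives $|\log S|\le n^{-1}\sum_i|\log(\xi_i^3/6)|$, which is bounded in $L^2$. The Cauchy--Schwarz inequality proves the first claim. Hence $\E|\log V|\le C3^L/\sqrt n$.

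The variable $\hat c\sqrt{SS'}$ has mean $f(c)$ and variance at most $C/n$. It differs from $\hat c$ by at most $|S-1|+|S'-1|$, so $\E|\hat c-f(c)|\le C/\sqrt n$. The correlation $\hat c_L$ after $L$ layers therefore satisfies $\E|\hat c_L-f_L(c)|\le C(5/3)^L/\sqrt n$. Finally, $\hat K(x,x')=\sqrt{V(x)V(x')}\,\hat c_L$.
\end{proof}

The coordinate-space output, with the white-noise normalization, is
\[
z_M(\vec r)=M^{-1/2}\sum_{m=1}^M\int\frac{d\psi}{2\pi}\,e^{i\vec p\cdot\vec r}Z^L(p_m,\psi).
\]
Define the finite-channel kernel by $\Gamma_{n,L}(\langle x,x'\rangle)=\E\hat K(x,x')$. By unitary invariance this function does not depend on $n_0\ge2$.

Fix $n$, $L$ and finitely many inputs that are continuous in $(p,\psi)$. The summands of $z_M$ are independent and circularly symmetric, and have bounded fourth moments. By Lyapunov's central limit theorem, the finite-dimensional distributions converge as $M\to\infty$ to those of a circular GP with covariance
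\begin{equation}\label{cont}
\int_0^12p\,dp\iint\frac{d\psi\,d\psi'}{(2\pi)^2}\,
e^{i(\vec p\cdot\vec r-\vec p\,'\cdot\vec r\,')}\,\alpha(\vec p)\overline{\alpha'(\vec p\,')}\;
\Gamma_{n,L}\big(\langle\hat X(\vec p),\hat X'(\vec p\,')\rangle\big),
\end{equation}
where $\vec p\,'=(p,\psi')$ and $\alpha'$ corresponds to the input $X'$. This GP inherits the equivariance of the network. Thus, for a continuum of frequencies, one channel already gives an equivariant GP. What the many-channel limit does is to replace $\Gamma_{n,L}$ in (\ref{cont}) by $f_L$.

\section{Critical number of channels for the many-channel GP}

A \emph{normalized read-out} is a variable
\[
T=\sum_{m=1}^M\int F_m\,d\mu_m,\qquad \sum_m\|\mu_m\|^2\le1,
\]
where the $\mu_m$ are deterministic complex measures on the sphere and $\|\cdot\|$ is the total variation norm. By (\ref{factor}), every linear combination of values of $z_M$, or of angular modes of the output, is a multiple of such a variable. Let $T^{\rm GP}$ be the same read-out of independent GPs with kernel $f_L$.

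For one input with one angular mode, the $\mu_m$ can be taken to be point masses. Then $\sum_m\|\mu_m\|^2$ is exactly the variance predicted in \cite{DK}. The simplest example is the flat-spectrum input $X=x\,e^{-iq\psi}$. Its output $z_M(0)$, divided by the predicted standard deviation, is
\[
T_0=M^{-1/2}\sum_mF_m(x).
\]

To control $V$, we separate the large neurons from the rest. For $N\ge\max(n,3)$ put
\[
\theta=\log^2N,\qquad A=\Big(\sum_i\xi_i^3\one_{\{\xi_i\le\theta\}}-6n\Big)_+,\qquad J=\sum_i\xi_i\one_{\{\xi_i>\theta\}} .
\]
Then $\Sigma\le6n+A+J^3$.

\begin{lemma}\label{exp}
For $0<\eta<1$ and $0\le\lambda\le N^{-1/2}$,
\[
\E\,e^{\lambda A+(1-\eta)J}\le1+C_\eta\big(\lambda\sqrt n+N^{-1/2}\big).
\]
\end{lemma}

\begin{proof}
We use H\"older's inequality with exponent $(1-\eta/2)/(1-\eta)$ for the factor containing $J$. Let $r$ be the conjugate exponent. First,
\[
\E e^{(1-\eta/2)J}\le\big(1+2\eta^{-1}e^{-\eta\theta/2}\big)^n\le1+C_\eta N^{-1/2}.
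\]
Next, let $U$ be the sum $\sum_i\xi_i^3\one_{\{\xi_i\le\theta\}}$ minus its mean, so that $A\le U_+$. Its summands have modulus at most $\theta^3$ and variance at most $720$, and $r\lambda\theta^3\le C_\eta$. Hence $\E e^{r\lambda U}\le e^{C_\eta n\lambda^2}$. Since $e^{t_+}\le e^t+|t|$ and $\lambda\sqrt n\le1$, we get $\E e^{r\lambda A}\le1+C_\eta\lambda\sqrt n$.
\end{proof}

\begin{lemma}\label{ui}
Fix $n_0$ and $\varepsilon>0$. Let $L\to\infty$, $n/9^L\to\infty$ and $n\ge(1+\varepsilon)n_c(L,M)$, where $M=\infty$ is allowed. There is an event $G$, determined by the hidden layers, such that
\begin{equation}\label{L1}
\sup_{x,x'}\E\big[\,|\hat K(x,x')-f_L(\langle x,x'\rangle)|\,;G\big]\to0 .
\end{equation}
For finite $M$ it satisfies $M\,\PP(G^c)\to0$. For $M=\infty$ it is the whole probability space.
\end{lemma}

\begin{proof}
We have $|\hat K(x,x')|\le(V(x)+V(x'))/2$. By Lemma~\ref{typ} and uniform integrability, it suffices to bound $\sup_x\E[V(x)^\beta;G]$ for some fixed $\beta>1$.

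Choose $\eta\in(0,1/3)$ so small that $\zeta=(1-\eta)/(1+\eta)$ satisfies $\zeta^{-3}(1+3\eta)^2\le1+\varepsilon$. Put $\ell=\max(\log M,\log^2n)$ and $B^+(u)=B(\min(u,u_*))$. The function $B(u)/u^2$ is decreasing and at most $1$. Consequently $B^+(tu)\le t^2B^+(u)$ for $t\ge1$, and, for large $L$,
\[
k^3B^+(\ell/k)\le\max(6n_c,\,k\log^4n)\le6n/(1+\varepsilon).
\]
For $0<j\le(1+3\eta)\ell$ it follows that
\[
\frac{j^3}{e^{\zeta j/k}-1}=\zeta^{-3}k^3B(\zeta j/k)\le6n,
\]
that is,
\begin{equation}\label{planck}
\big(1+j^3/(6n)\big)^{(1+\eta)k}\le e^{(1-\eta)j}.
\end{equation}

For an input $x$, let $A_l,J_l$ be the variables $A,J$ of layer $l$, with $N=n$. Let $G(x)$ be the event that $J_l\le(1+3\eta)\ell$ for all $l$. Since $(1-\eta)(1+3\eta)\ge1+\eta$, Lemma~\ref{exp} and Markov's inequality give
\begin{equation}\label{bad}
\PP(G(x)^c)\le CL\,e^{-(1+\eta)\ell}.
\end{equation}
Also $S_l\le e^{A_l/(6n)}(1+J_l^3/(6n))$. By (\ref{V}), (\ref{planck}) and Lemma~\ref{exp},
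\begin{equation}\label{mom}
\E[V(x)^{1+\eta};G(x)]\le\prod_{l=1}^L\E\exp\Big(\frac{(1+\eta)3^{L-l}A_l}{6n}+(1-\eta)J_l\Big)
\le\prod_{l=1}^L\Big(1+\frac{C3^{L-l}}{\sqrt n}\Big)\le C .
\end{equation}
For $M=\infty$ we have $\ell=\infty$, and the proof is complete.

For finite $M$ we need one event that serves all inputs. The components of $y^L$ lie in the space of polynomials in $x,\bar x$ of degree at most $3^L$ on the sphere. This space has dimension $D\le(3^L+1)^{2n_0}\le n^{2n_0}$. Choose Fekete points $x_1,\dots,x_D$, that is, points maximizing the modulus of the evaluation determinant of a basis. By Cramer's rule their Lagrange polynomials are bounded by $1$. Hence $V(x)\le D^2\max_jV(x_j)$ for all $x$.

Set $G=\bigcap_jG(x_j)$. By (\ref{bad}),
\[
M\,\PP(G^c)\le CDL\,e^{-\eta\log^2n}\to0,
\]
and by (\ref{mom}), $\E[V(x)^{1+\eta};G]\le CD^5$. For $\beta=1+\eta/2$, H\"older's inequality gives
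\[
\E[V(x)^\beta;G]\le\E[V(x)^\beta;G(x)]+(CD^5)^{\frac\beta{1+\eta}}\,\PP(G(x)^c)^{1-\frac\beta{1+\eta}} .
\]
The first term is bounded by (\ref{mom}). The second tends to zero, because (\ref{bad}) decays faster than any power of $n$.
\end{proof}

Inequality (\ref{planck}) compares the gain in $V$ from a neuron with $\xi_i=j$ against its probability $e^{-j}$. Among $M$ rings, neurons with $j$ up to about $\log M$ do occur. This is why the same inequality also gives the lower bound. We write $d_{\rm BL}$ for the distance between laws defined by $1$-Lipschitz test functions bounded by $1$.

\begin{theorem}\label{thA}
Fix $n_0\ge1$ and $\varepsilon\in(0,1)$. Let $L\to\infty$, with arbitrary positive integers $n=n(L)$ and $M=M(L)$.
\begin{enumerate}
\item[(a)] If $n/9^L\to\infty$ and $n\ge(1+\varepsilon)n_c(L,M)$, then $d_{\rm BL}(T,T^{\rm GP})\to0$ uniformly over normalized read-outs.
\item[(b)] If $n=O(9^L)$, no subsequence of $T_0$ converges in law to the standard complex Gaussian $T_0^{\rm GP}$.
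\item[(c)] If $n/9^L\to\infty$ and $n\le(1-\varepsilon)n_c(L,M)$, then $|T_0|\to\infty$ in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) In law, $T=\hat\sigma g$ and $T^{\rm GP}=\sigma g$, where $g$ is an independent standard complex Gaussian and
\[
\hat\sigma^2-\sigma^2=\sum_m\iint\big(\hat K_m(x,x')-f_L(\langle x,x'\rangle)\big)\,\mu_m(dx)\,\overline{\mu_m}(dx').
\]
Let $G_m$ be the event of Lemma~\ref{ui} for ring $m$. Then $\PP(\bigcap_mG_m)\to1$, and $\E[|\hat\sigma^2-\sigma^2|;\bigcap_mG_m]$ is at most the supremum in (\ref{L1}). Since $|\hat\sigma-\sigma|\le|\hat\sigma^2-\sigma^2|^{1/2}$, the claim follows.

(b) In law, $T_0=\bar V^{1/2}g$, where $\bar V$ is the average of $M$ independent copies of $V$. The characteristic function of $T_0$ is a Laplace transform of $\bar V$. Convergence to the standard Gaussian would therefore force $\bar V\to1$ in probability, and hence
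\begin{equation}\label{trunc}
\E\min(V,R)\le\E\min(\bar V,R)\to1\qquad\text{for each fixed }R>1 .
\end{equation}
Pass to a subsequence along which $k^2/n\to b\in(0,\infty]$, and write
\[
\frac{\sqrt n}{k}\log V=\sum_{l=1}^L3^{1-l}\sqrt n\log S_l .
\]

Suppose $b<\infty$, so that $n\to\infty$. Each $\sqrt n\log S_l$ converges in law to $\mathcal N(0,19)$, and Lemma~\ref{typ} controls the tail of the series. Thus $\log V$ converges in law to $\mathcal N(0,171b/8)$. The exponential of this limit has mean greater than $1$, which contradicts (\ref{trunc}) for large $R$.

Suppose $b=\infty$. By Lemma~\ref{typ}, the sum of the terms with $l\ge2$ exceeds $-C_1$ with probability at least $1/2$, for some constant $C_1$. By the central limit theorem and the unbounded support of $S$,
\[
\pi_0=\inf_{n\ge1}\PP(\sqrt n\log S>C_1+1)>0.
\]
Hence $V\ge e^{k/\sqrt n}$ with probability at least $\pi_0/2$. This contradicts (\ref{trunc}) for $R>2/\pi_0$.

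(c) Put $t=\min(\log M,u_*k)$ and $t'=(1-\varepsilon)^{1/3}t$. Then $6n_c=t^3/(e^{t/k}-1)\le kt^2$. Since $k^2\ll n\le n_c$, we have $t\to\infty$. The hypothesis on $n$ gives
\[
\big(1+t'^3/(6n)\big)^k\ge e^t .
\]
Call a ring exceptional if the following three independent events occur, the first two referring to its first layer:
\[
\xi_1\ge t',\qquad \frac1{6n}\sum_{i\ge2}\xi_i^3\ge1-\frac1{4k},\qquad\prod_{l\ge2}S_l^{\,3^{L-l}}\ge\frac23 .
\]
The last two have probability tending to $1$, by Chebyshev's inequality and Lemma~\ref{typ}. So for large $L$ a ring is exceptional with probability $\pi_1\ge e^{-t'}/2$. An exceptional ring has $V\ge e^t/2$.

Now $M\pi_1\ge e^{t-t'}/2\to\infty$. With probability tending to $1$ there are therefore at least $M\pi_1/2$ exceptional rings, and then $\bar V\ge e^{t-t'}/8\to\infty$.
\end{proof}

The condition involving $n_c$ becomes the stronger one when $\log M\gg3^{L/2}$. For $\log M\ll3^L$ we have $n_c\sim3^L\log^2M/18$. For $\log M\ge u_*k$ we have $n_c=B_*27^L/162$.

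\section{Equivariant GP kernel below the critical number of channels}

We now take $M\to\infty$ first and study the kernel $\Gamma_{n,L}$ in (\ref{cont}). The natural parameter is
\[
\nu=\lim 6n/k^3=\lim162\,n/27^L .
\]
For $0\le\nu<B_*$, let $\tau=\tau(\nu)$ be the root in $(2,3]$ of
\begin{equation}\label{tau}
\tau^2(3-\tau)=\nu .
\end{equation}
The function $H(j)=(\nu+j^3)e^{-j}$ on $[0,\infty)$ has local maxima only at $\tau$ and possibly at $0$. Moreover $H(j)>H(0)$ exactly when $B(j)>\nu$. So $\tau$ is the unique maximizer, and $H(\tau)=3\tau^2e^{-\tau}>\nu$.

The first layer enters (\ref{V}) through $S^k$. Let $Q$ be the probability measure with density proportional to $\Sigma^k\one_{\{\xi_1=\max_i\xi_i\}}$.

\begin{lemma}\label{cond}
Let $k\to\infty$ and $6n/k^3\to\nu\in[0,B_*)$. Under $Q$, $\xi_1/k\to\tau$ in probability. Up to a total variation error $o(1)$, the variables $\xi_2,\dots,\xi_n$ are independent standard exponentials, independent of $\xi_1$. Furthermore,
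\[
k^{-1}\log\E S^k\to\log\frac3{3-\tau}-\tau\in(0,\infty].
\]
\end{lemma}

\begin{proof}
We use Lemma~\ref{exp} with $N=k^3$.

First condition on $\xi_1=t\ge2k$. Put $b=6n+t^3\ge8k^3$ and $R=\Sigma/b$. The variable $k(R-1)$ has mean $O(k^{-2})$ and variance $O(1/k)$. Form $A,J$ from $\xi_2,\dots,\xi_n$ and one more independent exponential. Then $R\le e^{A/b}(1+J^3/b)$. Since $(5/3)^3B_*<8$,
\[
(1+j^3/b)^{5k/4}\le e^{3j/4}\qquad\text{for all }j\ge0.
\]
Lemma~\ref{exp} now bounds $\E R^{5k/4}$ uniformly in $t$. Also $\PP(\max_{i\ge2}\xi_i>t)\le ne^{-2k}\to0$. Thus
\begin{equation}\label{R}
R^k\one_{\{\max_{i\ge2}\xi_i\le t\}}\to1\quad\text{in }L^1,\text{ uniformly in }t\ge2k .
\end{equation}
The region $\xi_1\ge2k$ therefore contributes to $\E[\Sigma^k;\xi_1=\max_i\xi_i]$ the amount
\begin{equation}\label{lap}
(1+o(1))\int_{2k}^\infty(6n+t^3)^ke^{-t}dt=k^{3k}H(\tau)^ke^{o(k)} .
\end{equation}
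By Laplace's method, this integral is concentrated at $t/k\to\tau$.

On the event $\max_i\xi_i<2k$ we have the better bound $\Sigma\le6n+A+\min(J^3,4k^2J)$, where $A,J$ are now formed from $\xi_1,\dots,\xi_n$. Fix $\gamma\in(0,1)$. For large $k$, on this event,
\[
\Sigma^k\le k^{3k}H_\gamma^k\exp\Big(\frac A{\gamma k^2}+(1-\gamma)J\Big),\qquad
H_\gamma=\max_{j\ge0}\big(\nu+2\gamma+\min(j^3,4j)\big)e^{-(1-\gamma)j}.
\]
As $\gamma\to0$, $H_\gamma$ tends to $\max_j(\nu+\min(j^3,4j))e^{-j}$. This is less than $H(\tau)$, because the unique maximizer of $H$ exceeds $2$. By Lemma~\ref{exp}, the contribution of this event is exponentially smaller than (\ref{lap}).

Together with (\ref{R}), this proves the statements about $Q$. The last statement follows from $\E S^k=n(6n)^{-k}\E[\Sigma^k;\xi_1=\max_i\xi_i]$ and (\ref{tau}).
\end{proof}

The large neuron also changes how the layer responds to a small change of input. For real $c$, write $g'=cg+\delta h$, where $\delta^2=1-c^2$ and $h$ is an independent standard Gaussian vector. Reweighting by $Q$ does not affect $h$ or the phases of $g$.

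\begin{lemma}\label{pair}
In the setting of Lemma~\ref{cond}, let $c\in[0,1]$ and $k\delta^2\to a<\infty$. Under $Q$, the variable $k\log(S'/S)$ converges in law to $\mathcal N(-a\tau,2a\tau)$. Also, in probability,
\[
\hat c\to1,\qquad k(1-|\hat c|^2)\to\tfrac59(3-\tau)a .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{cond} we may assume that $g_2,\dots,g_n$ are independent standard Gaussians and that $|g_1|^2/k\to\tau$. Put $u=\varphi(g)$, $u'=\varphi(g')$ and $v=u'-u$. Then
\[
|u|^2/k^3\to\nu+\tau^3=3\tau^2.
\]
The difference
\[
\Delta=|g_1'|^2-|g_1|^2=-\delta^2|g_1|^2+2c\delta\operatorname{Re}(\bar g_1h_1)+\delta^2|h_1|^2
\]
converges in law to $\mathcal N(-a\tau,2a\tau)$, and $|g_1'|^6-|g_1|^6=3\tau^2k^2(\Delta+o_P(1))$. The sum $\sum_{i\ge2}(|g_i'|^6-|g_i|^6)$ is centred with variance $O(k^3)$, so it is $o_P(k^2)$. Hence $k\log(S'/S)=\Delta+o_P(1)$.

Next, $g_1'-g_1=O_P(k^{-1/2})$, so $v_1=O_P(k^{1/2})$. For $i\ge2$,
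\[
\E|v_i|^2=12(1-f(c))=(10+o(1))\delta^2,\qquad \E v_i\bar u_i=6(f(c)-1)=O(\delta^2),
\]
while $\E|v_i|^4=O(\delta^4)$ and $\E|v_iu_i|^2=O(\delta^2)$. Chebyshev's inequality gives
\[
|v|^2=\big(\tfrac53\nu a+o_P(1)\big)k^2,\qquad\langle v,u\rangle=O_P(k^2).
\]
In particular $|v|/|u|\to0$, so $\hat c\to1$. Finally,
\[
k(1-|\hat c|^2)=k\,\frac{|v|^2-|\langle v,u\rangle|^2/|u|^2}{|u'|^2}\to\frac{5\nu a}{9\tau^2}=\frac59(3-\tau)a .\qedhere
\]
\end{proof}

Removing the first layer replaces $k$ by $k/3$ and $\nu$ by $27\nu$. Accordingly, set $\Phi(\nu)=\kappa(\nu)=0$ for $\nu>B_*$. For $0<\nu<B_*$ outside the set $\{27^{-j}B_*:j\ge0\}$, define
\begin{equation}\label{rec}
\Phi(\nu)=\log\frac3{3-\tau}-\tau+\frac13\Phi(27\nu),\qquad
\kappa(\nu)=\frac\tau4+\frac{5(3-\tau)}{27}\,\kappa(27\nu).
\end{equation}
These recursions terminate, and both values are positive. Put also $\Phi(0)=\infty$ and $\kappa(0)=3/4$.

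\begin{theorem}\label{thB}
Let $L\to\infty$, $n=n(L)\ge1$, and $162\,n/27^L\to\nu\in[0,\infty]$, with $\nu\notin\{27^{-j}B_*:j\ge0\}$.
\begin{enumerate}
\item[(a)] If $\nu>B_*$, then $\sup_{|c|\le1}|\Gamma_{n,L}(c)-f_L(c)|\to0$.
\item[(b)] If $\nu<B_*$, then $k^{-1}\log\Gamma_{n,L}(1)\to\Phi(\nu)>0$, and
\begin{equation}\label{new}
\sup_{|c|\le1}\Big|\frac{\Gamma_{n,L}(c)}{\Gamma_{n,L}(1)}-c\,\exp\big(-\kappa(\nu)\,k\,(1-|c|^2)\big)\Big|\to0 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is Lemma~\ref{ui} with $M=\infty$ and $n_0=2$.

For (b), condition on the first layer. By homogeneity,
\begin{equation}\label{step}
\Gamma_{n,L}(c)=\E\big[(SS')^{k/2}\,\Gamma_{n,L-1}(\hat c)\big].
\end{equation}
In particular $\Gamma_{n,L}(1)=\E S^k\cdot\Gamma_{n,L-1}(1)$. For $\nu>0$, the claim about $\Phi$ follows by applying Lemma~\ref{cond} finitely many times and then part (a). For $\nu=0$ it follows from Lemma~\ref{cond} and the bound $\Gamma_{n,L-1}(1)\ge1$, which is Jensen's inequality.

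Write $\rho_L=\Gamma_{n,L}/\Gamma_{n,L}(1)$. It satisfies $\rho_L(e^{it}c)=e^{it}\rho_L(c)$. Given the later layers, $F(x)$ is a polynomial of degree $3^L$ in the real and imaginary parts of $W^1x$. Expanding it in Hermite polynomials shows that, on $[0,1]$, $\rho_L$ is a polynomial of degree at most $3^L$ with nonnegative coefficients summing to $1$. Hence $\rho_L$ is nondecreasing on $[0,1]$, and there
\begin{equation}\label{low}
c^{3^L}\le\rho_L(c)\le1 .
\end{equation}

We claim that, for every admissible $\nu$,
\begin{equation}\label{claim}
\rho_L(c)\to e^{-\kappa(\nu)a}\quad\text{whenever}\quad c\to1,\ \ k(1-|c|^2)\to a<\infty .
\end{equation}
By phase covariance we may take $c$ real. For $\nu>B_*$, the claim follows from (a), since $1-f_L(c)\le(5/3)^L(1-c)\to0$.

For $\nu<B_*$, (\ref{step}) and the symmetry between neurons give
\[
\rho_L(c)=\E_Q\big[(S'/S)^{k/2}\rho_{L-1}(\hat c)\big],\qquad \E_Q(S'/S)^k=1 .
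\]
The second identity shows that the integrand in the first is uniformly integrable. If $\nu>0$, use induction on the number of $j\ge0$ with $27^j\nu<B_*$. Lemma~\ref{pair} and the claim for $27\nu$ give, in probability,
\[
\rho_{L-1}(\hat c)\to\exp\big(-\tfrac5{27}(3-\tau)\kappa(27\nu)\,a\big).
\]
If $\nu=0$, then $\tau=3$, and Lemma~\ref{pair} with (\ref{low}) gives $\rho_{L-1}(\hat c)\to1$ directly. In both cases $\E_Q(S'/S)^{k/2}$ tends to $e^{-a\tau/2+a\tau/4}=e^{-a\tau/4}$. This proves (\ref{claim}).

Let $\nu<B_*$. The monotone functions $a\mapsto\rho_L\big((1-a/k)_+^{1/2}\big)$ converge pointwise to $e^{-\kappa a}$, which is continuous and vanishes at infinity. The convergence is therefore uniform on $[0,\infty)$. Since $(1-c)e^{-\kappa k(1-c^2)}\le1/(\kappa k)$ on $[0,1]$, phase covariance gives (\ref{new}).
\end{proof}

The theorem has three consequences. First, no rescaling of the many-channel kernel repairs it below the threshold. At $c=1-2^{-L}$ we have $f_L(c)\to1$, whereas $\rho_L(c)\to0$. Second, every $n=o(27^L)$ gives the same limiting normalized kernel as $n=1$.

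Third, the threshold is non-perturbative. Let $\varkappa_j$ be the cumulants of $\xi_1^3/6$, so that $\varkappa_1=1$. Then
\[
\E S^k=\sum_\pi n^{|\pi|-k}\prod_{I\in\pi}\varkappa_{|I|},
\]
where $\pi$ runs over the partitions of $\{1,\dots,k\}$. At most $k^{2j}$ partitions have $k-j$ blocks. By (\ref{V}), the term of order $n^{-j}$ in $\Gamma_{n,L}(1)$ is therefore $O_j((9^L/n)^j)$. For $9^L\ll n\ll27^L$, every fixed-order correction tends to zero while the variance diverges.

Finally, the need for so many channels is not peculiar to the pure cube. The next bound holds even if the many-channel variance recursion has a stable fixed point.

\begin{proposition}\label{prP}
Replace $\varphi$ by $zP(|z|^2)$, where $P$ is a polynomial and the total degree is $d\ge3$. Fix $s>0$ and a nonzero input value $X(\vec p)$. Let $\hat K^L=n^{-1}\sum_i|Y_i^L(\vec p)|^2$, and let $K^L$ be its many-channel limit. There is $c>0$ such that, for all large $L$,
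\[
n\le c\,d^{dL}\quad\Longrightarrow\quad\E\hat K^L\ge e^{d^L}K^L .
\]
\end{proposition}

\begin{proof}
Constants here may depend on $P$, $s$ and the input. The recursion $K^{l+1}=\E|\varphi(\sqrt{sK^l}\,g)|^2$ gives $1+K^{l+1}\le C(1+K^l)^d$. Hence $K^L\le\exp(C_0d^L)$ for some $C_0>0$.

For large $|z|$, $|\varphi(z)|^2$ is at least a constant times $|z|^{2d}$. The fraction of $n$ standard complex Gaussians with modulus at least $1$ has mean $1/e$, so it is at least $1/6$ with probability at least $1/5$. Thus there are $b,R_0>0$ with the following property: given the first $l$ layers, if $\hat K^l\ge R_0$, then $b\hat K^{l+1}\ge(b\hat K^l)^d$ with probability at least $1/5$.

Choose $R\ge R_0$ with $bR\ge e^{d(C_0+3)}$. For a suitable $C_1$, a single first-layer neuron with $\xi_1\ge C_1n^{1/d}$ makes $\hat K^1\ge R$. Iterating over the remaining layers gives
\[
\E\hat K^L\ge b^{-1}5^{-L}\exp\big((C_0+3)d^L-C_1n^{1/d}\big).
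\]
Take $c=C_1^{-d}$.
\end{proof}

\section{Conclusion}

We have found the range of depths and channel numbers in which the $SE(2)$-equivariant GP of \cite{DK} describes the cubic network. The range is set by two conditions. The condition $n\gg9^L$ suppresses the ordinary fluctuations of the layers. The condition $n>n_c(L,M)$ suppresses single large neurons, which the sum over independent radial frequencies would otherwise pick out. For a continuum of frequencies, the network below the threshold is still an equivariant GP, with the kernel given by (\ref{cont}), (\ref{rec}) and (\ref{new}).

We have not treated the window $n/n_c\to1$ or the transition points excluded in Theorem~\ref{thB}. For inputs with several angular modes, Theorem~\ref{thA}(a) measures the error against $\sum_m\|\mu_m\|^2$, which can be much larger than the GP variance. For other polynomial nonlinearities we have proved only the lower bound.

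\end{document}
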